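# Achieving Anonymity with Less Distortion: A 6-Approximation for r-Cellular Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal records can be anonymized by grouping the records into clusters of size at least $r$ and releasing a center and a radius for each cluster. The $r$-Cellular Clustering problem asks for such a grouping that minimizes the sum, over clusters, of size times radius, plus any setup costs of the centers. Aggarwal et al. (PODS 2006) introduced the problem and gave a 36-approximation, which to our knowledge is the best previous guarantee.

We give a deterministic 6-approximation for any metric, any finite set of candidate centers and any nonnegative setup costs. The size constraint is met exactly. If an $\epsilon$ fraction of the records may be withheld, we obtain a $(6+\delta)$-approximation for every fixed $\delta>0$. The main tool is a lemma, proved with Dilworth's theorem, for making overlapping clusters disjoint.

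We also show that any fixed factor below 3 is NP-hard when centers are restricted or carry setup costs. Any fixed factor below 2 is NP-hard even when every point is a record and a free center.

**Keywords:** Privacy, Anonymity, Clustering, Approximation Algorithms

## 1. INTRODUCTION

Deleting names from a table does not make it safe to release, since attributes such as age and location can still single out a person. Aggarwal, Feder, Kenthapadi, Khuller, Panigrahy, Thomas and Zhu [1] proposed to treat these attributes as a point in a metric space and to release only summaries of clusters with at least $r$ members. The radius of a cluster then bounds the error in each of its records.

They studied two objectives. The $r$-Gather problem minimizes the largest radius, and they settled its approximability at 2. The $r$-Cellular Clustering problem minimizes the total of the error bounds, so each cluster is charged its size times its radius. For this problem they obtained a factor of 36 [1, Theorem 3.6]. That is the theorem we improve.

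The small table in Figure 1 shows where the difficulty lies. With $r=3$, the two records of age 40 need a companion. If clusters could overlap, they would borrow one record of age 30, for a total cost of 15. In a partition, that loan leaves the other cluster too small, and all five records must be released together. In a larger table, one cluster may borrow from many others, and each of those may be borrowing as well.

| Solution | Ages in the cluster | Center | Radius | Cost |
|---|---|---|---|---|
| Overlapping | 30, 30, 30 | 30 | 0 | 0 |
| | 30, 40, 40 | 35 | 5 | 15 |
| Disjoint | 30, 30, 30, 40, 40 | 35 | 5 | 25 |

**Figure 1: Overlapping and disjoint clusters for $r=3$**

The algorithm of [1] loses a factor of 2 by moving the size constraint into the setup costs. It loses 3 in a primal-dual procedure that yields overlapping clusters, and 6 more in separating them.

We keep the plan of first overlapping and then separating, but we enlarge radii only once. We arrange that whenever two selected clusters overlap, their balls of tripled radius are nested. A combinatorial lemma then separates the clusters inside these same balls. It also limits the number of records each cluster takes on, so that the dual solution can pay for them.

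Our results are as follows.

- $r$-Cellular Clustering, with an explicitly given set of candidate centers, has a deterministic 6-approximation (Theorem 2.7).
- The version with outliers has a $(6+\delta)$-approximation for each fixed $\delta>0$ (Theorem 3.3). Neither the size bound nor the outlier bound is violated.
- Factors below 3 are NP-hard with restricted centers or setup costs, and factors below 2 are NP-hard with neither (Theorem 2.2).
- With restricted centers, the linear program we use has integrality gap at least 5 (Theorem 2.8).

**Comparison with prior clustering work.** The later work on minimum cluster sizes that we know of treats other objectives. These include the maximum radius [3, 4, 11], the sum of radii [3, 7], and the sum of distances to the centers [2, 18]. Arutyunova and Schmidt [6] study overlapping clusters for the sum of distances, where overlap can lower the optimum by an unbounded factor. None of these objectives weights a radius by the size of its cluster.

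Several of our ingredients are known. The dual ascent follows Jain and Vazirani [15]. Scanning balls from large to small and tripling their radii appears in Charikar and Panigrahy [9] and in [1]. For outliers, we cut off the ascent as Charikar et al. [8] do, and we guess the most expensive balls as in [3, 9]. The hardness proof uses Feige's partition gadget [12]. The new parts are the selection rule that forces nesting, the separation lemma (Lemma 2.5), and the charging argument that joins the two.

Section 2 contains the lower bound, the 6-approximation and the integrality gap. Section 3 treats outliers, and Section 4 lists what remains open.

## 2. r-CELLULAR CLUSTERING

The input consists of a set $P$ of $n$ records and a finite nonempty set $F$ of candidate centers, both located in a metric space with distance $d$. It also contains a setup cost $f_v\ge 0$ for each $v\in F$ and an integer $1\le r\le n$. Different records may have the same location.

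**Definition 2.1.** *A cluster is a set $C\subseteq P$ together with a center $v\in F$. Its cost is $f_v+|C|\max_{p\in C}d(v,p)$. The $r$-Cellular Clustering problem asks for a partition of $P$ into clusters of size at least $r$ with the least total cost, which we denote by $OPT$.*

As in [1], several clusters may use the same center, and a center need not be a member of its cluster. Every cluster pays its own setup cost. The basic anonymization problem is the case in which all setup costs are zero.

### 2.1 Lower Bound

We reduce from Label Cover. An instance is a simple bipartite graph on $U\cup V$, two alphabets $\Sigma$ and $\Lambda$, and a map $\pi_{uv}:\Sigma\to\Lambda$ for each edge. All vertices of $U$ have degree $a$, and all vertices of $V$ have degree $b$. Labels $\sigma_u\in\Sigma$ and $\lambda_v\in\Lambda$ satisfy the edge $uv$ if $\pi_{uv}(\sigma_u)=\lambda_v$.

We use the following consequence of the PCP theorem and parallel repetition [5, 17, 12]. For each $\eta>0$ there are constants $a,b,|\Sigma|,|\Lambda|$ for which it is NP-hard to distinguish two cases:

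- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most an $\eta$ fraction of the edges.

We first build a set packing instance. Strong hardness results for set packing are known [14], but we give the short construction because we need an exact cover in the Yes case.

Number the neighbors of each $v\in V$ by $1,\dots,b$, and let $i(u,v)$ be the number given to $u$. Let $L\ge3$ be a constant. The *elements* are the triples $(v,z,\ell)$ with $v\in V$, $z:\Lambda\to[b]$ and $\ell\in[L]$. For $u\in U$ and $\sigma\in\Sigma$, put
$$H_{u,\sigma}=\{(v,z,\ell): v \text{ is adjacent to } u,\ z(\pi_{uv}(\sigma))=i(u,v)\}.$$

Each set has size $r:=ab^{|\Lambda|-1}L$. There are $N=r|U|$ elements and $h=|U||\Sigma|$ sets. Choose $L$ so large that $h\le\eta N$ and $r>1+b|\Sigma|$. Since $r$ is a constant, we may assume $h\ge r$.

**Lemma 2.1.** *In the Yes case, some of the sets partition the elements. In the No case, any pairwise disjoint family of sets covers at most $\eta N$ elements.*

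**Proof.** Suppose a labeling satisfies every edge. Then $(v,z,\ell)$ lies in $H_{u,\sigma_u}$ exactly when $u$ is the neighbor of $v$ numbered $z(\lambda_v)$. So the sets $H_{u,\sigma_u}$ form a partition.

Now take a pairwise disjoint family. Two sets with the same $u$ always intersect. Two sets $H_{u,\sigma}$ and $H_{u',\sigma'}$ also intersect if $\pi_{uv}(\sigma)\ne\pi_{u'v}(\sigma')$ for a common neighbor $v$, because they then constrain different values of $z$. The family therefore defines a labeling that satisfies all edges at the vertices $u$ it uses. In the No case, it has at most $\eta|U|$ members. □

We create one *node* for each set and define two clustering instances. Neither has setup costs.

**Restricted centers.** The records are the elements, and the candidate centers are the nodes. A node is at distance 1 from the members of its set and at distance 3 from all other elements. Two distinct nodes, or two distinct elements, are at distance 2. This is a metric.

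In the Yes case, $OPT\le N$. A cluster of radius less than 3 must be exactly one of the sets, so in the No case $OPT\ge3(1-\eta)N$. The same bounds hold if the elements are also candidate centers, each with setup cost $3N$.

**Unrestricted centers.** Now $P=F$ consists of all elements and all nodes. A node is at distance 1 from the members of its set, and all other distances between distinct points are 2.

In the Yes case, we cluster the elements according to the partition and put all nodes into one more cluster. This gives $OPT\le N+2h\le(1+2\eta)N$.

In the No case, consider the clusters of radius at most 1. None is centered at an element, since at most $1+b|\Sigma|<r$ records lie within distance 1 of an element. Each is therefore centered at a node and omits at most one member of that node's set. Intersecting sets share at least $L\ge3$ elements, so the sets of these clusters are pairwise disjoint. Lemma 2.1 gives $OPT\ge2(1-\eta)N$.

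Taking $\eta$ small proves the following.

**Theorem 2.2.** *For each $\delta>0$ there is a constant $r$ for which it is NP-hard to approximate $r$-Cellular Clustering*

1. *within $3-\delta$, if the records need not be candidate centers or if setup costs are allowed;*
2. *within $2-\delta$, even if $P=F$ is the whole metric space and all setup costs are zero.*

### 2.2 Upper Bound

A *ball* is a pair $c=(v_c,d_c)$, where $v_c\in F$ and $d_c$ is the distance from $v_c$ to some record. We write $B_c=\{p\in P:d(v_c,p)\le d_c\}$ and $f_c=f_{v_c}$. Only balls with $|B_c|\ge r$ are considered, and there are at most $n|F|$ of them.

A *cell* is a pair $(c,S)$ with $S\subseteq B_c$ and $|S|\ge r$. Its *price* is $f_c+d_c|S|$. Each cluster of a feasible solution is a cell, so the following linear program is a relaxation. We call its value $LP$.

$$\begin{array}{rll}
\text{Minimize:}&\sum_{(c,S)}(f_c+d_c|S|)\,x_{c,S}&\\
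\text{Subject to:}&\sum_{(c,S):\,p\in S}x_{c,S}\ge1&\forall p\in P\\
&x\ge0&
\end{array}$$

With the notation $\alpha(S)=\sum_{p\in S}\alpha_p$, its dual is

$$\begin{array}{rll}
\text{Maximize:}&\alpha(P)&\\
\text{Subject to:}&\alpha(S)\le f_c+d_c|S|&\forall\text{ cells }(c,S)\\
&\alpha\ge0.&
\end{array}$$

The rounding needs only two properties of the dual solution. We isolate them so that they can be reused in Section 3.

**Definition 2.2.** *A* funded cover *of $X\subseteq P$ is a list of cells whose union is $X$, together with budgets $\beta_p\ge0$ for $p\in X$, such that:*

- *(F1) every listed cell $(c,S)$ has $\beta(S)\ge f_c+d_c|S|$;*
- *(F2) every $p\in X$ lies in a listed cell, called its* witness, *in which no record has a larger budget than $p$.*

The algorithm has three steps. Nothing in them requires balls with the same center to have the same setup cost.

**1. Raising the Dual Variables.** At time 0 every record is *active* and $\alpha=0$. The variables of active records grow at unit rate. Whenever the constraint of a cell containing an active record is tight, we *list* that cell and *freeze* its active records, so that their variables stop growing. We continue until no record is active. The vector $\alpha$ is dual feasible at all times.

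Suppose $(c,S)$ is tight at time $t$. The average of $\alpha$ over $S$ is at least $d_c$, so $t\ge d_c$. Adding another active record of $B_c$ to $S$ therefore keeps the constraint tight. We always list a cell that includes all active records of $B_c$. As a result, no ball is listed twice.

**Lemma 2.3.** *Step 1 runs in polynomial time. The listed cells, with budgets $\alpha$, form a funded cover of $P$, and $\alpha(P)\le LP$.*

**Proof.** Every record belongs to some cell, so all records are eventually frozen. At most $n$ cells are listed.

To find the next one, consider each ball $c$ that contains an active record, and each size $s$ with $r\le s\le|B_c|$. Take the $s$ records of $B_c$ with the largest variables, breaking ties in favor of active records. This set contains an active record. Until the next freezing, it maximizes $\alpha(S)$ among the $s$-subsets of $B_c$. So the next event is found by solving one linear equation for each pair $(c,s)$.

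Listed cells are tight, which gives (F1). At the moment a record is frozen, its variable is the largest in the cell that freezes it, and no variable in that cell changes later. This gives (F2). The last claim is weak duality. □

**2. Selecting Nested Cells.** Take any funded cover of a set $X$, with budgets $\beta$. Sort its cells by nonincreasing radius, and write $v_i,d_i,f_i,S_i$ for the data of the $i$th cell. Let $t_i=\max_{p\in S_i}\beta_p$. By (F1), $t_i\ge d_i$.

Scan the cells in order. An earlier *kept* cell $i$ *blocks* cell $j$ if
$$S_i\cap S_j\ne\emptyset\qquad\text{and}\qquad t_j\ge d_i/2 .$$
We keep $j$ if no kept cell blocks it. Kept cells may still overlap.

If a record lies in no kept cell, then its witness was blocked. We *attach* the record to one cell that blocks its witness. For a kept cell $i$, let $A_i$ be the set of records attached to it, and define
$$E_i=S_i\cup A_i,\qquad T_i=\{p\in X:d(v_i,p)\le3d_i\}.$$
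The sets $E_i$ cover $X$.

**Lemma 2.4.** *Let $i$ be a kept cell.*

1. *We have $E_i\subseteq T_i$, and every $p\in A_i$ has $\beta_p\ge d_i/2$.*
2. *Suppose $j>i$ is kept and $E_i\cap E_j\neq\emptyset$. Then $T_j\subseteq T_i$, and every $p\in E_i\cap E_j$ has $\beta_p<d_i/2$.*

**Proof.** Clearly $S_i\subseteq T_i$. Let $p\in A_i$ have witness $j$. The cells $i$ and $j$ share a record and $d_j\le d_i$, so $d(v_i,p)\le d_i+2d_j\le3d_i$. Moreover $\beta_p=t_j\ge d_i/2$. This proves part 1.

For part 2, an attached record belongs to only one of the sets $E_k$, so $E_i\cap E_j=S_i\cap S_j$. Since $i$ did not block $j$, we have $d_j\le t_j<d_i/2$. This bounds the budgets of the shared records. Also, every $q\in T_j$ satisfies
$$d(v_i,q)\le d_i+d_j+3d_j\le3d_i. \qquad\square$$

**3. Separating the Cells.** We now choose which kept cells survive. Each survivor $i$ receives a set $M_i$ of exactly $r$ records from $T_i$, and these sets are disjoint. They serve two purposes: they meet the size constraint, and they take in every record that lies in no surviving $E_j$. The next lemma shows that both can be done at once. It does not involve the metric.

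**Lemma 2.5.** *Let $E_i\subseteq T_i$, for $1\le i\le m$, be finite sets with $|E_i|\ge r$. Suppose that $T_j\subseteq T_i$ whenever $i<j$ and $E_i\cap E_j\ne\emptyset$. Let $X=\bigcup_iE_i$. Then one can find in polynomial time a set $I\subseteq[m]$ and pairwise disjoint sets $M_i\subseteq T_i\cap X$, for $i\in I$, such that*
$$|M_i|=r\ \text{ for all } i\in I\qquad\text{and}\qquad\bigcup_{i\in I}(E_i\cup M_i)=X.$$

**Proof.** We use induction on $m$. The case $m=0$ is trivial.

*Chains.* Write $j\prec i$ if $i<j$ and $T_j\subseteq T_i$. This is a strict partial order. The sets $E_i$ indexed by an antichain are pairwise disjoint, so an antichain has at most $|X|/r$ members.

Dilworth's theorem [10] states that a finite partial order can be partitioned into as many chains as its largest antichain has members. Such a partition can be computed by bipartite matching [13]. We thus obtain a partition of $[m]$ into at most $|X|/r$ chains.

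The *top* of a chain $Q$ is its smallest index. Put $E(Q)=\bigcup_{j\in Q}E_j$. If $Q$ has top $i$, then $E(Q)\subseteq T_i$.

Let $\mathcal Q$ be a collection of disjoint nonempty chains. Define $\mathrm{ex}(\mathcal Q)$ to be the set of $p\in X$ such that every index $j$ with $p\in E_j$ belongs to a chain of $\mathcal Q$. Call $\mathcal Q$ *rich* if it is nonempty and
$$|\mathrm{ex}(\mathcal Q)|\ge r|\mathcal Q|,$$
where $|\mathcal Q|$ is the number of chains. The Dilworth partition is rich.

*Two Hall conditions.* Given a rich $\mathcal Q$, form a bipartite graph between its chains and $\mathrm{ex}(\mathcal Q)$, joining $Q$ to $p$ when $p\in E(Q)$. Let $\Gamma$ denote neighborhoods in this graph. Let $O$ be the set of $p\in\mathrm{ex}(\mathcal Q)$ that lie in no $E_i$ with $i$ the top of a chain of $\mathcal Q$. Consider the conditions

- (H1) $|\Gamma(\mathcal J)|\ge r|\mathcal J|$ for all $\mathcal J\subseteq\mathcal Q$;
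- (H2) $|O'|\le r|\Gamma(O')|$ for all $O'\subseteq O$.

We claim that a violation of either condition yields a rich collection with fewer indices.

Suppose $\mathcal J$ violates (H1). Then $\mathcal J$ is nonempty. It is not all of $\mathcal Q$, because $\Gamma(\mathcal Q)=\mathrm{ex}(\mathcal Q)$. We have
$$\mathrm{ex}(\mathcal Q\setminus\mathcal J)=\mathrm{ex}(\mathcal Q)\setminus\Gamma(\mathcal J),$$
and this set has more than $r(|\mathcal Q|-|\mathcal J|)$ members. So $\mathcal Q\setminus\mathcal J$ is rich.

Suppose $O'$ violates (H2). Form $\mathcal Q'$ by taking the chains of $\Gamma(O')$, deleting their tops, and discarding any chain that becomes empty. If $p\in O'$ and $p\in E_j$, then $j$ lies in a chain of $\Gamma(O')$ and is not its top. Hence $O'\subseteq\mathrm{ex}(\mathcal Q')$. In particular $\mathcal Q'$ is nonempty, and
$$|\mathrm{ex}(\mathcal Q')|\ge|O'|>r|\Gamma(O')|\ge r|\mathcal Q'|.$$
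So $\mathcal Q'$ is rich, and the claim holds.

Replace each chain in the graph by $r$ copies, called *slots*. By Hall's theorem, (H1) holds exactly when some matching covers all slots, and (H2) holds exactly when some matching covers $O$. A maximum matching computation therefore verifies each condition or finds a violating set. Starting from the Dilworth partition, we reach within $m$ rounds a rich $\mathcal Q$ that satisfies both.

*One matching for both conditions.* We combine the two matchings as in the Mendelsohn–Dulmage theorem [16]. Start from a matching that covers $O$, and extend it to a maximum matching along augmenting paths. Augmenting never uncovers a vertex, so $O$ remains covered. By (H1), all slots are now covered too.

For each chain $Q\in\mathcal Q$, put its top $i$ into $I$, and let $M_i$ consist of the $r$ elements matched to its slots. Then $M_i\subseteq E(Q)\subseteq T_i$. These sets $M_i$ are disjoint subsets of $\mathrm{ex}(\mathcal Q)$ that cover $O$. The rest of $\mathrm{ex}(\mathcal Q)$ is covered by the sets $E_i$ of the tops.

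*Induction.* Delete all indices in the chains of $\mathcal Q$. The union of the remaining sets $E_j$ is exactly $X\setminus\mathrm{ex}(\mathcal Q)$, and they still satisfy the hypothesis. By induction, we cover this union using further indices whose sets $M_j$ lie inside it. Those sets are disjoint from the ones already chosen, which completes the proof. □

By Lemma 2.4, we may apply Lemma 2.5 to the kept cells. Let $M=\bigcup_{i\in I}M_i$. For $i\in I$, define
$$D_i=E_i\setminus\bigcup_{j\in I,\ j>i}E_j,\qquad C_i=M_i\cup(D_i\setminus M).$$
The algorithm outputs the clusters $C_i$, with centers $v_i$. The records of $D_i$ will pay for $C_i$, whether or not they belong to it.

**Lemma 2.6.** *Given a funded cover of $X$, Steps 2 and 3 partition $X$ into clusters of size at least $r$, with at most one cluster for each listed cell. The total cost is at most $6\beta(X)$.*

**Proof.** The sets $D_i$ partition $\bigcup_{i\in I}E_i$, and this union contains $X\setminus M$. So the sets $C_i$ partition $X$. We also have $r\le|C_i|\le r+|D_i|$ and $C_i\subseteq T_i$. Thus
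$$\mathrm{cost}(C_i)\le f_i+3d_i\,(r+|D_i|).\tag{1}$$

Let $L_i=E_i\setminus D_i$, so that $|D_i|=|S_i|+|A_i|-|L_i|$. By Lemma 2.4, budgets in $A_i$ are at least $d_i/2$, and budgets in $L_i$ are less than $d_i/2$. Together with (F1), this gives
$$\begin{aligned}
\beta(D_i)&=\beta(S_i)+\beta(A_i)-\beta(L_i)\\
&\ge f_i+d_i|S_i|+\tfrac{d_i}{2}\,(|A_i|-|L_i|)\\
&=f_i+\tfrac{d_i}{2}\,(|S_i|+|D_i|)\\
&\ge f_i+\tfrac{d_i}{2}\,(r+|D_i|).
\end{aligned}$$
Comparing with (1), we get $\mathrm{cost}(C_i)\le6\beta(D_i)$. The sets $D_i$ are disjoint and budgets are nonnegative, so summing over $I$ proves the lemma. □

Lemmas 2.3 and 2.6 together give the main result.

**Theorem 2.7.** *There is a deterministic polynomial time algorithm for $r$-Cellular Clustering, with a finite set of candidate centers and nonnegative setup costs, whose clusters all have at least $r$ records and whose cost is at most $6\,LP\le6\,OPT$.*

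### 2.3 Integrality Gap

We show that a comparison with $LP$ cannot give much less than 6.

Let $s\ge5$ and $r=\binom s3+1$. Build a graph with vertices $v_i$ and $g_i$ for each $i\in[s]$, and a vertex $o_e$ for each 3-subset $e$ of $[s]$. Join $v_i$ to $g_i$, and join $v_i$ to $o_e$ whenever $i\notin e$. Use the shortest path metric. Place $r$ records at each $g_i$ and one record at each $o_e$. The candidate centers are the vertices $v_i$ and $g_i$, with no setup costs.

The records at $g_i$ form a cell of price 0, to which we give weight 1. For each $i$, form another cell in the ball $(v_i,1)$ from the records $o_e$ with $i\notin e$, completed to size $r$ with records at $g_i$. Give it weight $1/(s-3)$. This covers every record, so $LP\le rs/(s-3)$.

Now consider a feasible clustering, and suppose it has $q$ clusters of positive radius. Then $q\ge1$, and each such radius is at least 1. A cluster of radius 0 consists of exactly the $r$ records at some $g_i$. So the number of records in the other $q$ clusters is congruent to $-1$ modulo $r$. As it is at least $qr$, it is at least $(q+1)r-1$.

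If $q\ge4$, the cost is at least $5r-1$. If $q\le3$, choose $e$ to contain the indices of all $q$ centers. The cluster of $o_e$ then has radius at least 3. For $q=1$ the cost is at least $3(2r-1)$, and for $q\in\{2,3\}$ it is at least $(3r-1)+2r$. In every case $OPT\ge5r-1$. Letting $s$ grow gives the following.

**Theorem 2.8.** *Over all instances of Definition 2.1 with $LP>0$, the supremum of $OPT/LP$ lies between 5 and 6.*

## 3. (r, ε)-CELLULAR CLUSTERING

A few unusual records can account for most of the distortion, so a publisher may prefer to withhold them.

**Definition 3.1.** *The $(r,\epsilon)$-Cellular Clustering problem asks for disjoint clusters of size at least $r$ that together contain at least $(1-\epsilon)n$ records and have the least total cost.*

In this section $OPT$ refers to this problem. By Lemma 2.6, it is enough to find a funded cover of sufficiently many records whose total budget is close to $OPT$.

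Fix an integer $K\ge1$ and an optimal solution. The center and radius of each optimal cluster define a ball. We may assume these balls are distinct, since merging two clusters with the same ball does not raise the cost. Let $b_c=f_c+rd_c$. A cluster with ball $c$ costs at least $b_c$.

**1. Guessing.** We guess the number $n^*\ge(1-\epsilon)n$ of records that the optimal solution clusters. We also guess the set $G$ of its $K$ balls with the largest values $b_c$, and we put $\tau=\min_{c\in G}b_c$. If it has fewer than $K$ balls, then $G$ contains all of them and $\tau=0$. In both cases $\tau\le OPT/K$ and $r|G|\le n^*$.

A ball is *allowed* if it belongs to $G$ or has $b_c\le\tau$. Every optimal ball is allowed. Hence the set $P'$ of records that lie in allowed balls has $|P'|\ge n^*$.

The algorithm tries every guess with $r|G|\le n^*\le|P'|$ and returns the cheapest result. Every such guess gives a feasible solution. We bound the cost for the correct one.

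Let $f(G)=\sum_{c\in G}f_c$. Put $f'_c=0$ for $c\in G$ and $f'_c=f_c$ for all other balls. From now on, prices are computed with $f'$.

**2. Choosing the Records.** Run Step 1 of Section 2.2 on $P'$, using only allowed balls. Let $\alpha$ be the resulting dual solution, let $(c_1,S_1),(c_2,S_2),\dots$ be the listed cells in order of listing, and let $N_j$ be the set of records frozen by the $j$th cell.

For each allowed ball $c$, let $R_c$ consist of $r$ records of $B_c$ with the largest values of $\alpha$. Put $Z=\bigcup_{c\in G}R_c$, so that $|Z|\le n^*$. Order the records as $N_1,N_2,\dots$, and let $W$ be the shortest prefix with $|W\cup Z|=n^*$. Write
$$W=N_1\cup\dots\cup N_{k-1}\cup Y,\qquad\emptyset\ne Y\subseteq N_k,$$
and let $\gamma$ be the time at which $N_k$ was frozen. Recall that $\gamma\ge d_{c_k}$. If $W$ is empty, we take $\gamma=0$, retain no listed cell, and omit everything below that involves $c_k$.

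For $p\in P'$ and for each allowed ball $c$, define
$$\beta_p=\min(\alpha_p,\gamma),\qquad \Delta_c=f'_c+rd_c-\beta(R_c).$$
Since $\beta\le\alpha$, the vector $\beta$ satisfies the dual constraints of all allowed balls. In particular $\Delta_c\ge0$.

**Lemma 3.1.** $\displaystyle OPT\ge f(G)+\sum_{c\in G}\Delta_c+\beta(W\cup Z)$.

**Proof.** Let $C$ be an optimal cluster with ball $c$. If $c\notin G$, then $C$ costs at least $\beta(C)$ by dual feasibility.

Suppose $c\in G$. The set $R_c$ also has the $r$ largest values of $\beta$ in $B_c$, and $|C|\ge r$. So the average of $\beta$ over $C$ is at most its average over $R_c$, which is $d_c-\Delta_c/r$. Hence $d_c|C|-\beta(C)\ge\Delta_c$, and $C$ costs at least $f_c+\Delta_c+\beta(C)$.

Finally, $\beta_p\le\gamma$ on $W$ and $\beta_p=\gamma$ outside $W$. So $W\cup Z$ has the least total of $\beta$ among all $n^*$-subsets of $P'$. Summing over the optimal clusters proves the lemma. □

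**3. Completing the Funding.** Let $X=W\cup Z\cup R_{c_k}$, which has at least $n^*$ records. We retain the first $k-1$ listed cells, whose union is $N_1\cup\dots\cup N_{k-1}$. All other records of $X$ are made active again. Each has budget $\gamma$ and belongs to at least one of the following *pending* cells:
$$(c,R_c)\ \text{ for } c\in G\setminus\{c_k\},\qquad\text{and}\qquad(c_k,\ R_{c_k}\cup Y).$$

Starting from $\beta$, we raise the active budgets at unit rate. Whenever a pending cell contains an active record and has total budget at least its price, we list it and freeze its active records. We ignore all other dual constraints in this step. Let $\beta'$ be the final budgets.

**Lemma 3.2.** *The retained cells and the newly listed cells, with budgets $\beta'$, form a funded cover of $X$ for the setup costs $f'$. Moreover,*
$$\beta'(X)\le OPT-f(G)+\tau .$$

**Proof.** On the retained cells, $\beta'=\alpha$. So these cells satisfy (F1), and they are witnesses for the records they froze. Each newly listed cell satisfies (F1) by construction. It is a witness for the records it freezes, because active records always have the largest budget.

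At the start of this step, the price of the pending cell with ball $c$ exceeds its budget by at most $\Delta_c$. For $c=c_k$, this uses the fact that each record of $Y$ has budget $\gamma\ge d_{c_k}$. The records frozen by a pending cell all belong to it, so together they gain at most $\Delta_c$. Therefore
$$\beta'(X)\le\beta(X)+\sum_{c\in G\cup\{c_k\}}\Delta_c .$$

If $c_k\in G$, or if $W$ is empty, then $X=W\cup Z$. Lemma 3.1 bounds the right side by $OPT-f(G)$. Otherwise the right side exceeds this bound by at most $\beta(R_{c_k})+\Delta_{c_k}=b_{c_k}\le\tau$. □

We finish by applying Lemma 2.6 to this cover. Each ball of $G$ occurs in at most two of its cells, one retained and one pending. Restoring the true setup costs therefore adds at most $2f(G)$, and the total cost is at most
$$6\,(OPT-f(G)+\tau)+2f(G)\le6\,(1+1/K)\,OPT .$$
There are $(n|F|+1)^{O(K)}$ guesses. Taking $K=\lceil6/\delta\rceil$ gives the following.

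**Theorem 3.3.** *For every fixed $\delta>0$, there is a deterministic polynomial time $(6+\delta)$-approximation for $(r,\epsilon)$-Cellular Clustering with a finite set of candidate centers and nonnegative setup costs. Every cluster has at least $r$ records, and at most $\epsilon n$ records are left out.*

## 4. CONCLUSIONS

We lowered the approximation factor for $r$-Cellular Clustering from 36 to 6, and obtained $6+\delta$ when outliers may be withheld. The saving comes from letting cells overlap only when their tripled balls are nested, and then separating them inside those balls.

The exact threshold remains open. Unless P = NP, it lies between 3 and 6 in general, and between 2 and 6 when every record is a free center. By Theorem 2.8, a factor below 5 for the general problem would need a stronger lower bound on the optimum than our linear program provides.
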